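# Reflection Groups for Debiasing Entropic Multimarginal Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic multimarginal optimal transport (EMOT) is a natural loss for matching $k$ distributions, but it need not vanish when they coincide. For two marginals, subtracting self-transport terms repairs this and yields the Sinkhorn divergence. We determine the cost graphs for which such a repair always exists. Let the marginals share a compact space, and let the cost be the sum of one pairwise cost over the edges of a connected graph. We ask for single-marginal corrections that make EMOT nonnegative and zero on equal marginals. These exist for every continuous symmetric pairwise cost with a universal Gibbs kernel if and only if each block of the graph is the edge graph of the convex hull of an orbit of a finite reflection group. Trees, circles and full graphs qualify, through segments, polygons and simplices. On all qualifying graphs the corrected loss is unique, vanishes only on equal marginals, is convex in each marginal, and detects weak convergence. For the quadratic cost alone we prove a weaker necessary condition: debiasing in every dimension requires vertex-transitive blocks. We also obtain a converse to the chessboard estimate for positive semidefinite interactions.

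## 1 Introduction

Multimarginal optimal transport (MOT) compares several distributions through a single coupling [2]. In machine learning it serves as a criterion for bringing many domains or views into agreement [3, 4], and it is usually computed with an entropic penalty [5]. Let $G=(V,E)$ be a connected simple graph on $k\ge2$ vertices. Given marginals $\boldsymbol\mu=(\mu_v)_{v\in V}$ on a space $\mathcal X$, a pairwise cost $\tilde c$ and $\epsilon>0$, the entropic MOT (EMOT) problem is

$$
\mathsf{MOT}_G(\boldsymbol\mu):=\inf_{\pi\in\Pi(\boldsymbol\mu)}\int c\,d\pi+\epsilon\,\mathsf{KL}\big(\pi\,\|\otimes_v\mu_v\big),\qquad c(\mathbf x)=\sum_{uv\in E}\tilde c(x_u,x_v),\tag{1}
$$

where $\Pi(\boldsymbol\mu)$ is the set of couplings.

Tsur, Goldfeld, Greenewald and Permuter [1] develop a neural estimator of (1), with full, circle and tree graphs as their examples. They propose it as a loss or regularizer, and they use it to score the similarity of datasets. These uses raise a question that comes before estimation. The entropic term makes $\mathsf{MOT}_G(\mu,\dots,\mu)$ depend on $\mu$, so a smaller value need not mean that the marginals are closer to each other.

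For $k=2$ the remedy is the Sinkhorn divergence $\mathsf{OT}_\epsilon(\mu,\nu)-\frac12\mathsf{OT}_\epsilon(\mu,\mu)-\frac12\mathsf{OT}_\epsilon(\nu,\nu)$ [6, 7]. Feydy et al. [8] proved that it is a valid loss when the cost is Lipschitz and the Gibbs kernel $e^{-\tilde c/\epsilon}$ is universal. On a tree, (1) is a sum of two-marginal problems, and their theorem applies edge by edge. A cycle destroys this decomposition. We show that the outcome then depends on the symmetries of the graph.

### 1.1 Contributions

Call $G$ *debiasable* if one can subtract a function of each marginal from (1) so that the result is nonnegative and vanishes on equal marginals. No formula or regularity is imposed on these functions. We work on compact spaces, with the same continuous symmetric $\tilde c$ on every edge.

Our main result is that $G$ is debiasable for all costs with a universal Gibbs kernel exactly when every block of $G$ is a *Wythoff graph* (Theorem 3.3). This means the edge graph of a polytope whose vertices form one orbit of a finite reflection group. On these graphs we identify the correction, show that the corrected loss is unique, and prove that it is definite, separately convex and compatible with weak convergence (Theorem 3.1). For the quadratic cost we add a separation bound that does not involve the dimension (Proposition 3.2).

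On every other graph we construct a smooth cost on $[0,1]$ for which no correction works. If some block is not vertex-transitive, the quadratic cost already fails in high enough dimension (Theorem 4.1). We do not classify the vertex-transitive graphs that are debiasable for the quadratic cost alone.

### 1.2 Related Work

The closest work in transport is [8], and our convexity proof follows its change of variables. Debiasing has been extended to unbalanced transport [9] and used for barycenters [10], in both cases through two-marginal terms. For EMOT itself, earlier work treats algorithms and hardness for structured costs [1, 11, 12] and statistical estimation [13]. To our knowledge, neither positivity of a debiased EMOT on graphs with cycles nor an obstruction coming from the graph was known.

By duality, positivity follows from a Hölder-type inequality for partition functions, (7) below. Several cases of (7) are known. On even tori it is a chessboard estimate of Fröhlich, Israel, Lieb and Simon [14]. On cycles it is Hölder's inequality for Schatten norms. On complete graphs it is contained in the work of Sah, Sawhney, Stoner and Zhao [15]. Conlon and Lee [16] derived related inequalities for graph norms from arbitrary finite reflection groups. Our proof of (7) adapts the maximization argument of [14] and the folding argument of [16].

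The principal new step is the converse, which recovers a reflection group from the inequality. Conlon and Lee conjectured a converse of a similar kind for graph norms. Our theorem concerns vertex weights and positive semidefinite kernels, and does not address that conjecture. The proof uses the parity gadgets of Cai, Fürer and Immerman [17], with a parity expansion related to [18]. Graphs whose reflections fix no vertex were classified by Marc [19]. We must allow fixed vertices, and we handle them by a spectral embedding (compare [20]).

## 2 Background

**Entropic multimarginal optimal transport.** Let $\mathcal X$ be a compact metric space, let $\tilde c$ be continuous and symmetric, and set $K=e^{-\tilde c/\epsilon}$. We call the cost *admissible* if $K$ is universal, that is, $\iint K\,dm\,dm>0$ for every nonzero finite signed measure $m$. Equivalently, $K$ is positive semidefinite and its reproducing kernel Hilbert space (RKHS) is dense in $C(\mathcal X)$ [21]. Tensor powers of $K$ are then universal, by Stone–Weierstrass. The costs $\|x-y\|^p$ with $0<p\le2$, and the cosine distance on a sphere, are admissible for every $\epsilon$.

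For nonzero finite positive measures $\boldsymbol\alpha=(\alpha_v)$, define

$$
Z_G(\boldsymbol\alpha):=\int\prod_{uv\in E}K(x_u,x_v)\prod_v d\alpha_v(x_v),\qquad Z_G[\alpha]:=Z_G(\alpha,\dots,\alpha).
$$

Let $\gamma_{\boldsymbol\alpha}$ be the Gibbs probability measure obtained by normalizing this integrand. Suppose $\alpha_v=e^{\psi_v/\epsilon}\mu_v$ with $\psi_v$ bounded. Then the objective of (1) at a coupling $\pi$ equals

$$
\sum_v\int\psi_v\,d\mu_v-\epsilon\log Z_G(\boldsymbol\alpha)+\epsilon\,\mathsf{KL}(\pi\|\gamma_{\boldsymbol\alpha}).\tag{2}
$$

In particular, a coupling of the form $\gamma_{\boldsymbol\alpha}$ is optimal. By [22], there are bounded potentials $\psi_v=\varphi_v$, unique almost everywhere up to additive constants, for which $\gamma_{\boldsymbol\alpha}$ is a coupling and $Z_G(\boldsymbol\alpha)=1$. We denote this optimal plan by $\pi_\epsilon$. The potentials attain

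$$
\mathsf{MOT}_G(\boldsymbol\mu)=\sup_{\boldsymbol\psi}\ \sum_v\int\psi_v\,d\mu_v-\epsilon Z_G(\boldsymbol\alpha)+\epsilon.\tag{3}
$$

We extend $\varphi_v$ to all of $\mathcal X$ by the Schrödinger equation $\int e^{(\oplus_w\varphi_w-c)/\epsilon}\prod_{w\ne v}d\mu_w=1$. It then inherits the oscillation bound and modulus of continuity of $c$ in $x_v$. By Arzelà–Ascoli and uniqueness, the value and the potentials (uniformly, modulo constants) are continuous under weak convergence of the marginals.

On a finite space with fully supported marginals, $\pi_\epsilon$ is real-analytic in the cost. This follows from the implicit function theorem, because $\log Z_G$ has a positive definite Hessian in $\boldsymbol\psi$ modulo constants. The derivative of (1) in the cost is $\pi_\epsilon$.

**Graphical representation of the cost.** A *block* of $G$ is a bridge or a maximal 2-connected subgraph. If two graphs share exactly one vertex, the product of their optimal densities is a coupling density of Gibbs form, whose potentials are the sums of theirs. Hence

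$$
\mathsf{MOT}_G(\boldsymbol\mu)=\sum_{\text{blocks }B}\mathsf{MOT}_B\big((\mu_v)_{v\in B}\big).\tag{4}
$$

We write $\mathsf T_B(\mu):=\mathsf{MOT}_B(\mu,\dots,\mu)$, and $|B|$ for the number of vertices of $B$.

**Reflections and Wythoff graphs.** A *reflection* of a graph is an automorphism $\theta$ with $\theta^2=\mathrm{id}$, together with a partition $V=L\sqcup V_0\sqcup R$, such that

- $\theta$ fixes $V_0$ pointwise and exchanges the *sides* $L$ and $R$;
- every edge between the sides joins some $x$ to $\theta x$.

We say that $\theta$ *flips* these edges. A *Wythoff graph* is a graph isomorphic to the edge graph of $\mathrm{conv}(\Gamma p)$, where $\Gamma$ is a finite group generated by orthogonal reflections of a Euclidean space and $p$ is a point of that space.

## 3 Debiasing of Entropic MOT

Fix $(\mathcal X,\tilde c,\epsilon)$. A *debiasing* of $G$ is a family of functions $\mathsf D_v:\mathcal P(\mathcal X)\to\mathbb R$ such that

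$$
\mathsf{MOT}_G(\boldsymbol\mu)-\sum_v\mathsf D_v(\mu_v)\ge0\quad\text{for all }\boldsymbol\mu,\text{ with equality when all }\mu_v\text{ coincide.}\tag{5}
$$

The graph is *debiasable* if one exists. Our candidate is the *multimarginal Sinkhorn divergence*

$$
\mathsf S_G(\boldsymbol\mu):=\mathsf{MOT}_G(\boldsymbol\mu)-\sum_{v}\ \sum_{\text{blocks }B\ni v}\frac{\mathsf T_B(\mu_v)}{|B|}.\tag{6}
$$

Every term in (6) is an EMOT value, so any EMOT solver can be used to evaluate it.

### 3.1 Divergence Guarantees

**Theorem 3.1 (Multimarginal Sinkhorn divergence).** *Suppose that every block of $G$ is a Wythoff graph and that the cost is admissible. Then:*

1. *$\mathsf S_G(\boldsymbol\mu)\ge0$, with equality if and only if all marginals coincide.*
2. *$\mathsf S_G(\boldsymbol\mu^n)\to0$ if and only if $\max_{u,v}\mathsf W_1(\mu^n_u,\mu^n_v)\to0$, where $\mathsf W_1$ is the 1-Wasserstein distance.*
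3. *$\mathsf S_G$ is convex in each marginal.*
4. *For every debiasing of $G$, the left side of (5) equals $\mathsf S_G$.*

The theorem is proven in Appendix A.1. We insert the self-transport potentials into (2), which reduces positivity to the chessboard estimate

$$
Z_B(\boldsymbol\alpha)^{|B|}\le\prod_{v\in B}Z_B[\alpha_v].\tag{7}
$$

The equality case gives definiteness. For the quadratic cost it can be made quantitative. Write $\hat\mu$ for the characteristic function of $\mu$.

**Proposition 3.2 (Separation).** *In Theorem 3.1, let $\mathcal X\subset\mathbb R^d$ and $\tilde c(x,y)=\|x-y\|^2$. Let $uv$ be an edge, and let $b$ be the number of edges flipped by a reflection of its block that flips $uv$. Then*

$$
\mathsf S_G(\boldsymbol\mu)\ge\frac{\epsilon}{40}\,e^{-b\,\mathrm{diam}(\mathcal X)^2/\epsilon}\sup_{\zeta\in\mathbb R^d}e^{-\epsilon\|\zeta\|^2/2}\,|\hat\mu_u(\zeta)-\hat\mu_v(\zeta)|^2 .
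$$

One may take $b=1$ for trees and full graphs, and $b\le2$ for circles. For these graphs the constant involves neither $d$ nor $k$. The proof is in Appendix A.2.

### 3.2 Characterization of Debiasable Cost Graphs

The symmetry assumed in Theorem 3.1 is also necessary.

**Theorem 3.3 (Characterization).** *Let $G$ be a connected simple graph with at least two vertices, and let $\epsilon>0$. The following are equivalent.*

1. *$G$ is debiasable for every admissible cost on every compact metric space.*
2. *$G$ is debiasable for every smooth admissible cost on $[0,1]$.*
3. *Every block of $G$ is a Wythoff graph.*

The proof is in Appendix A.3 and has three steps. First, (5) forces a quadratic form attached to each cut of a block to be positive semidefinite. Second, we encode the block in a kernel with widely separated scales, for which that form is indefinite unless a reflection flips some edge of the cut. Third, once every cut contains a flipped edge, the reflections act on a space of adjacency eigenvectors as a Euclidean reflection group.

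| Cost graph | Blocks | Correction $\mathsf D_v(\mu)$ |
|---|---|---|
| Tree | segments | $\frac12\deg(v)\,\mathsf{OT}_\epsilon(\mu,\mu)$ |
| Circle | polygon | $\mathsf T_G(\mu)/k$ |
| Full | simplex | $\mathsf T_G(\mu)/k$ |
| Torus, hypercube | product of polygons or segments | $\mathsf T_G(\mu)/k$ |
| $K_{3,3}$, Petersen | cubic and nonplanar, hence not polytopal | none, for some admissible cost |
| $m\times n$ grid ($m\ge2$, $n\ge3$); full graph minus an edge ($k\ge4$) | not vertex-transitive | none, for the quadratic cost in high dimension |

*Table 1: Debiasing for several cost graphs. The last row uses Theorem 4.1.*

The same argument shows that reflection symmetry is the only source of chessboard estimates that hold for all positive semidefinite interactions.

**Corollary 3.4 (Converse to the chessboard estimate).** *A connected simple graph $G$ on $k\ge2$ vertices satisfies $Z_G(\boldsymbol\alpha)^k\le\prod_vZ_G[\alpha_v]$ for all finite $\mathcal X$, all entrywise positive, positive semidefinite $K$, and all $\boldsymbol\alpha$, if and only if it is a Wythoff graph.*

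The corollary is proven in Appendix A.6.

## 4 The Quadratic Cost

The cost that defeats a graph in Theorem 3.3 is built from that graph. When a block lacks vertex symmetry, the standard cost suffices.

**Theorem 4.1 (Quadratic obstruction).** *Suppose that some block of $G$ is not vertex-transitive. Then there is a dimension $d$ such that, for every $\epsilon>0$, the graph $G$ is not debiasable for $\tilde c(x,y)=\|x-y\|^2$ on the unit ball of $\mathbb R^d$.*

The proof is in Appendix A.7. Together with Theorem 3.1, it settles the quadratic cost for two common families. A chordal graph is debiasable in every dimension exactly when its blocks are complete. A graph of treewidth at most two is debiasable in every dimension exactly when its blocks are edges or cycles. Indeed, a chordal block has a vertex whose neighbors form a clique, a block of treewidth two has a vertex of degree two, and transitivity passes these properties to all vertices.

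**Remark 4.2 (A fixed cost can allow more graphs).** The graph $K_{m,m}$ is debiasable for the quadratic cost. Transpositions within a part are reflections, so the maximization in Appendix A.1 reduces (7) to weights that are constant on each part. That case is Cauchy–Schwarz, since $\prod_{i,j}K(x_i,y_j)$ is a positive semidefinite kernel in $(\mathbf x,\mathbf y)$ when $K$ is Gaussian. In particular, $K_{3,3}$ is debiasable for this cost although it is not a Wythoff graph.

## 5 Conclusion

The Sinkhorn divergence extends to all admissible costs exactly on those cost graphs whose blocks are Wythoff graphs. This gives a canonical matching loss for the full, circle and tree costs of [1]. It also shows that changing the graph can be harmful: deleting one edge of a full graph with $k\ge4$ rules out every single-marginal correction for the quadratic cost in high dimension. Which vertex-transitive graphs are debiasable for the quadratic cost remains open, as does the case of edge-dependent costs.

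## References

[1] D. Tsur, Z. Goldfeld, K. Greenewald, H. Permuter. Neural estimation for scaling entropic multimarginal optimal transport. arXiv:2506.00573, 2025.

[2] B. Pass. Multi-marginal optimal transport: theory and applications. *ESAIM: M2AN*, 2015.

[3] J. Cao, L. Mo, Y. Zhang, K. Jia, C. Shen, M. Tan. Multi-marginal Wasserstein GAN. *NeurIPS*, 2019.

[4] Z. Piran, M. Klein, J. Thornton, M. Cuturi. Contrasting multiple representations with the multi-marginal matching gap. *ICML*, 2024.

[5] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.

[6] A. Ramdas, N. García Trillos, M. Cuturi. On Wasserstein two-sample testing and related families of nonparametric tests. *Entropy*, 2017.

[7] A. Genevay, G. Peyré, M. Cuturi. Learning generative models with Sinkhorn divergences. *AISTATS*, 2018.

[8] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

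[9] T. Séjourné, J. Feydy, F.-X. Vialard, A. Trouvé, G. Peyré. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.

[10] H. Janati, M. Cuturi, A. Gramfort. Debiased Sinkhorn barycenters. *ICML*, 2020.

[11] I. Haasler, A. Ringh, Y. Chen, J. Karlsson. Multimarginal optimal transport with a tree-structured cost and the Schrödinger bridge problem. *SIAM J. Control Optim.*, 2021.

[12] J. Altschuler, E. Boix-Adserà. Hardness results for multimarginal optimal transport problems. *Discrete Optimization*, 2021.

[13] P. Li, X. Chen. Sample complexity and weak limits of nonsmooth multimarginal Schrödinger system with application to optimal transport barycenter. arXiv:2502.02726, 2025.

[14] J. Fröhlich, R. Israel, E. Lieb, B. Simon. Phase transitions and reflection positivity I. *Comm. Math. Phys.*, 1978.

[15] A. Sah, M. Sawhney, D. Stoner, Y. Zhao. A reverse Sidorenko inequality. *Invent. Math.*, 2020.

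[16] D. Conlon, J. Lee. Finite reflection groups and graph norms. *Adv. Math.*, 2017.

[17] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[18] D. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.

[19] T. Marc. Mirror graphs: graph theoretical characterization of reflection arrangements and finite Coxeter groups. *European J. Combin.*, 2017.

[20] I. Ivrissimtzis, N. Peyerimhoff. Spectral representations of vertex transitive graphs, Archimedean solids and finite Coxeter groups. *Groups Geom. Dyn.*, 2013.

[21] B. Sriperumbudur, K. Fukumizu, G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. *JMLR*, 2011.

[22] G. Carlier, M. Laborde. A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.*, 2020.

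[23] J. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

---

# Supplementary material

## A Proofs

### A.1 Proof of Theorem 3.1

A *fold* of a reflection $\theta$ applies $\theta$ to one side and fixes all other vertices. It collapses the edges flipped by $\theta$, and acts on each other edge as the identity or as $\theta$.

Let $\Phi$ map the vertices to a Euclidean space. A hyperplane through the origin is a *mirror* for $\theta$ if $\Phi\circ\theta$ is the mirror image of $\Phi$, and the sides of $\theta$ are the preimages of the two open half-spaces.

**Lemma A.1 (Folding).** *Let $\mathcal R$ be a finite set of reflections with mirrors, and let $\xi$ lie on none of the mirrors. Fold each $\theta\in\mathcal R$ toward $\xi$, and let $\Omega$ be the set of vertices fixed by all these folds. Then some composition of the folds maps $V$ onto $\Omega$. If no $\theta\in\mathcal R$ has $x$ and $y$ on opposite sides, then $\xi$ can be chosen so that $x,y\in\Omega$.*

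*Proof.* A fold that moves $x$ strictly increases $\langle\Phi(x),\xi\rangle$. So after $|V|$ rounds through $\mathcal R$, every vertex has reached $\Omega$. For the last claim, take a generic $\xi$ close to $(\Phi(x)+\Phi(y))/2$. Each mirror either contains both points, or misses their midpoint and has both of them in the closed half-space of $\xi$. ∎

By (4), it suffices to prove parts 1 and 3 when $G$ is the graph of $\mathrm{conv}(\Gamma p)$. Every orthogonal reflection in $\Gamma$ is a reflection of $G$. Indeed, an edge with endpoints strictly on opposite sides of the hyperplane shares a relative interior point with its mirror image, so the two edges coincide.

An orbit of $\Gamma$ meets each closed chamber exactly once [23, §1.12]. So Lemma A.1, applied to all reflections in $\Gamma$, gives $|\Omega|=1$ for every generic $\xi$. It follows that some composition of folds is constant, and that every edge is flipped by some reflection.

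**Reflection positivity.** Fix a reflection $\theta$ and put $\partial=\{w\in L:w\sim\theta w\}$. For measures on $\mathcal X^\partial$, let

$$\langle m,m'\rangle=\iint\prod_{w\in\partial}K(x_w,x'_w)\,dm\,dm',$$

and let $\|\cdot\|$ be the associated norm. Fix the coordinates in $V_0$. Multiply $\otimes_{w\in L}\alpha_w$ by the kernels of the edges inside $L$ and from $L$ to $V_0$, and project onto $\mathcal X^\partial$. Call the result $m_L$. Define $m_R$ likewise, identifying $\theta\partial$ with $\partial$. Let $\omega$ be $\otimes_{w\in V_0}\alpha_w$ times the kernels of the edges inside $V_0$. Then $Z_G(\boldsymbol\alpha)=\int\langle m_L,m_R\rangle\,d\omega$. If $\boldsymbol\alpha^L$ and $\boldsymbol\alpha^R$ are the compositions of $v\mapsto\alpha_v$ with the two folds of $\theta$, then

$$
Z_G(\boldsymbol\alpha^L)+Z_G(\boldsymbol\alpha^R)-2Z_G(\boldsymbol\alpha)=\int\|m_L-m_R\|^2\,d\omega\ge0.\tag{8}
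$$

To prove (7), scale the measures so that $Z_G[\alpha_v]=1$ for all $v$. Maximize $Z_G((\alpha_{\sigma(v)})_v)$ over all maps $\sigma:V\to V$. By (8), a maximizer composed with a fold is again a maximizer. Hence some constant map is a maximizer, and the maximum is $1$. This proves (7), using only that $K$ is positive semidefinite.

**Part 1.** By transitivity and uniqueness, the problem $\mathsf T_G(\mu)$ has the same potential $\varphi_\mu$ at all vertices, once constants are adjusted. Put $\alpha_v=e^{\varphi_{\mu_v}/\epsilon}\mu_v$. Then $Z_G[\alpha_v]=1$ and $\mathsf T_G(\mu_v)=k\int\varphi_{\mu_v}d\mu_v$. So (2) gives

$$
\mathsf S_G(\boldsymbol\mu)/\epsilon=\mathsf{KL}(\pi_\epsilon\|\gamma_{\boldsymbol\alpha})-\log Z_G(\boldsymbol\alpha).\tag{9}
$$

Both terms are nonnegative by (7), and both vanish for equal marginals.

Conversely, let $\mathsf S_G(\boldsymbol\mu)=0$. Then $\pi_\epsilon=\gamma_{\boldsymbol\alpha}$ and $Z_G(\boldsymbol\alpha)=1$. Given an edge $uv$, apply (8) to a reflection that flips it. Since $Z_G(\boldsymbol\alpha^L)$ and $Z_G(\boldsymbol\alpha^R)$ are at most $1$, universality gives $m_L=m_R$ for $\omega$-almost every value of the fixed coordinates. The joint law of $(X_\partial,X_{\theta\partial})$ under $\gamma_{\boldsymbol\alpha}$ is therefore symmetric. Hence $\mu_u=\mu_v$, and connectivity finishes the proof.

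**Part 3.** By (3), $\mathsf{MOT}_G$ is a supremum of functions that are affine in $\mu_v$. It remains to show that $\mathsf T_G$ is concave. Expanding $Z_G[\alpha+\beta]$ multilinearly and applying (7) shows that $Z_G[\cdot]^{1/k}$ is subadditive. It is also homogeneous, so $Z_G[\cdot]$ is convex. With equal potentials, (3) reads

$$
\mathsf T_G(\mu)=\sup_\alpha\Big\{-k\epsilon\int\log\frac{d\mu}{d\alpha}\,d\mu-\epsilon Z_G[\alpha]+\epsilon\Big\},
$$

where $\log(d\alpha/d\mu)$ is bounded. The objective is jointly concave on this convex set of pairs $(\mu,\alpha)$. Thus $\mathsf T_G$ is concave.

We now return to a general $G$ with Wythoff blocks.

**Part 2.** The functions $\mathsf S_G$ and $\max_{u,v}\mathsf W_1(\mu_u,\mu_v)$ are continuous on the compact space $\mathcal P(\mathcal X)^k$. By part 1 they have the same zeros. The claim follows by passing to convergent subsequences.

**Part 4.** Let $(\mathsf D_v)$ be a debiasing. Fix $v$, and put $\mu_t=\mu+t(\nu-\mu)$ for $t\in[0,1]$. Consider the problem with $\mu_s$ at $v$ and $\mu_t$ elsewhere. Let $M(s,t)$ be its value and $\varphi^{s,t}$ its potential at $v$. Then

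$$
\mathsf D_v(\mu_s)-\mathsf D_v(\mu_t)\le M(s,t)-M(t,t)\le(s-t)\int\varphi^{s,t}\,d(\nu-\mu).
$$

The first inequality is (5). For the second, insert the potentials of $M(s,t)$ into (3) for $M(t,t)$; the Schrödinger equation at $v$ keeps $Z_G=1$. Exchanging $s$ and $t$ gives the lower bound $(s-t)\int\varphi^{t,s}d(\nu-\mu)$.

By continuity of the potentials, $t\mapsto\mathsf D_v(\mu_t)$ has derivative $\int\varphi^{t,t}d(\nu-\mu)$. So each $\mathsf D_v$ is determined up to a constant. The equality in (5) fixes the sum of these constants. ∎

### A.2 Proof of Proposition 3.2

Every block contributes a nonnegative amount to $\mathsf S_G$, so we may assume that $G$ is one block. We keep the notation of (8) and (9), with $u\in L$. Put $\sigma=\mathsf S_G/\epsilon$, $Z=Z_G(\boldsymbol\alpha)\le1$ and $g(x)=e^{i\langle\zeta,x\rangle}$.

By (9), $\mathsf{KL}(\pi_\epsilon\|\gamma_{\boldsymbol\alpha})+1-Z\le\sigma$. Pinsker's inequality and $1-Z\le\sqrt{1-Z}$ then give $\|\pi_\epsilon-Z\gamma_{\boldsymbol\alpha}\|_1\le\sqrt{3\sigma}$. With $\delta=m_L-m_R$, and $g$ acting on the coordinate $u$,

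$$
Z\,\mathbb E_{\gamma_{\boldsymbol\alpha}}[g(X_u)-g(X_v)]=\int\big(\langle g\delta,m_R\rangle-\langle\delta,gm_R\rangle\big)\,d\omega .
$$

The kernel $K$ is the characteristic function of the density $\rho$ of $\mathcal N(0,2I/\epsilon)$. So $K(\cdot,y)$ has RKHS norm $1$, and $gK(\cdot,y)$ has squared norm

$$\int\frac{\rho(z-\zeta)^2}{\rho(z)}\,dz=e^{\epsilon\|\zeta\|^2/2}.$$

The integrand above is therefore at most $2e^{\epsilon\|\zeta\|^2/4}\|\delta\|\,|m_R|$ in absolute value, where $|m_R|$ is the total mass.

By (8), $\int\|\delta\|^2d\omega\le2\sigma$. Also $|m_R|^2\le\kappa\|m_R\|^2$ with $\kappa=e^{b\,\mathrm{diam}(\mathcal X)^2/\epsilon}$, and $\int\|m_R\|^2d\omega=Z_G(\boldsymbol\alpha^R)\le1$. Cauchy–Schwarz yields

$$
|\hat\mu_u(\zeta)-\hat\mu_v(\zeta)|\le2\sqrt{3\sigma}+2e^{\epsilon\|\zeta\|^2/4}\sqrt{2\kappa\sigma}\le e^{\epsilon\|\zeta\|^2/4}\sqrt{40\kappa\sigma}.\qquad∎
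$$

### A.3 Proof of Theorem 3.3

Theorem 3.1 gives 3 ⇒ 1, and 1 ⇒ 2 is immediate. We prove 2 ⇒ 3. A bridge is the graph of a segment, so we fix a 2-connected block $B$.

**A necessary inequality.** Let $A$ be a nonempty proper subset of the vertices of $B$. Write $\mathsf{MOT}_B(\nu\,|\,\nu')$ for the value with $\nu$ on $A$ and $\nu'$ on the rest of $B$. If $G$ is debiasable, then for all $\nu_1,\dots,\nu_n$, with $\nu_{n+1}=\nu_1$,

$$
\sum_{i=1}^n\big[\mathsf{MOT}_B(\nu_i\,|\,\nu_{i+1})-\mathsf T_B(\nu_i)\big]\ge0.\tag{10}
$$

To see this, give each vertex outside $B$ the marginal of its nearest vertex in $B$. Every other block then carries equal marginals. Sum the left side of (5) over these $n$ tuples, and subtract its sum over the $n$ constant tuples, which is zero. Each vertex receives each $\nu_i$ once in both sums. So the terms $\mathsf D_v$ cancel, and by (4) so do the other blocks.

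**Linearization.** Let $K$ be an entrywise positive, positive semidefinite kernel on a finite set $\mathcal Y$, and let $\mu$ have full support. Let $(Y_w)$ follow the optimal plan of $\mathsf T_B(\mu)$. Define the symmetric bilinear form

$$
Q(g,h):=\sum_{(p,q)}\mathbb E\left[\frac{g(Y_p)h(Y_q)}{K(Y_p,Y_q)}\right],
$$

where $(p,q)$ runs over the edges of the cut between $A$ and $B\setminus A$, in both orientations.

On $\mathcal Y\times\{\pm1\}$, consider the kernel and the marginals

$$
K_\tau\big((y,s),(y',s')\big)=K(y,y')+\tau ss',\qquad\nu_g(y,s)=\mu(y)\frac{1+sg(y)}2\quad(|g|<1).
$$

For small $\tau\ge0$ the kernel is entrywise positive and positive semidefinite. At $\tau=0$, the optimal plan for the marginals $(\nu_{g_w})_w$ consists of $(Y_w)$ and conditionally independent signs with means $g_w(Y_w)$, because this coupling has Gibbs form. Its value does not depend on the $g_w$. The derivative of the value at $\tau=0$ is

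$$
-\epsilon\sum_{pq\in E(B)}\mathbb E\left[\frac{g_p(Y_p)g_q(Y_q)}{K(Y_p,Y_q)}\right].\tag{11}
$$

For the pair $(\nu_1,\nu_2)=(\nu_g,\nu_{-g})$, the left side of (10) is therefore $2\epsilon\tau Q(g,g)+o(\tau)$. If $Q(g,g)<0$, then (10) fails for some $K_\tau$.

Such a failure transfers to $[0,1]$. Identify the states $j$ with distinct points of $[0,1]$, and take a smooth partition of unity $(\chi_j)$ with $\chi_j(j)=1$. The kernel

$$\sum_{j,j'}\chi_j(z)\chi_{j'}(z')K_\tau(j,j')+\delta e^{-(z-z')^2}$$

is smooth, positive and universal. For small $\delta>0$, it still violates (10). Thus statement 2 forces $Q$ to be positive semidefinite for every choice of $A$, $\mathcal Y$, $K$ and $\mu$.

**Parity kernels.** Let $H$ be a connected subgraph of $B$ with no cut vertex, and let $e_0=uv$ be an edge of $H$. A state is a pair $(x,s)$, where $x$ is a vertex of $H$, called the *type*, and $s$ assigns signs with product $1$ to the edges of $H$ at $x$. Let $\mathcal Y$ be the set of states. Under $\mu$, the type is uniform and $s$ is uniform given the type.

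For $a\in E(H)$, put $\psi_a(x,s)=s_a$ if $x\in a$, and $\psi_a(x,s)=0$ otherwise. Given $t_a>0$ with $\sum_at_a\le\frac12$, define

$$
K=1+\sum_{a\ne e_0}t_a\,\psi_a\otimes\psi_a,\qquad g_x=\psi_{e_0}\mathbf 1_{\{\text{type}=x\}}\quad(x\in\{u,v\}).\tag{12}
$$

Reversing the signs along a cycle of $H$ preserves $\mathcal Y$, $\mu$ and $K$. Any two edges at a vertex of $H$ lie on a common cycle, so these symmetries act transitively on the states of each type. The potentials of $\mathsf T_B(\mu)$ are unique up to constants, and hence depend only on the type. Since $\frac12\le K\le\frac32$, the factor $e^{\oplus\varphi_w/\epsilon}$ lies between positive constants that depend only on $B$.

Let $(p,q)$ be an oriented edge of $B$, and let $x,x'\in\{u,v\}$. A *diagram on $(p,q)$ with ends $(x,x')$* gives a type to every vertex of $B$, and a *label* in $E(H)$ to some of the edges of $B$, subject to three rules.

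- The vertices $p,q$ have types $x,x'$. The label $e_0$ appears on $pq$ and nowhere else.
- Every label at a vertex of type $z$ is an edge of $H$ at $z$.
- At a vertex of type $z$, either every edge of $H$ at $z$ appears as a label an odd number of times, or every one appears an even number of times. The vertex is called *odd* or *even* accordingly.

Expand the product of the kernels over the edges other than $pq$, and average over the signs with the types fixed. A monomial in the signs at one vertex has mean $1$ if all its exponents have the same parity, and mean $0$ otherwise. Therefore

$$
\mathbb E\left[\frac{g_x(Y_p)g_{x'}(Y_q)}{K(Y_p,Y_q)}\right]=\sum_{\mathcal D}\kappa_{\mathcal D}\prod_{a\ne e_0}t_a^{\,m_a(\mathcal D)}.\tag{13}
$$

Here $\mathcal D$ runs over the diagrams, $m_a$ counts the edges with label $a$, and $\kappa_{\mathcal D}$ lies between positive constants that depend only on $B$. Note that $p$ and $q$ are odd, and that no other vertex of type $u$ or $v$ is odd.

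**Choice of $H$.** From any edge $uv$ of $B$ we grow layers, starting with $L_0=\{u\}$ and $R_0=\{v\}$. At step $r+1$, a vertex not yet placed goes

- to $L_{r+1}$ if it has a neighbor in $L_r$ and none in $R_r$;
- to $R_{r+1}$ if it has a neighbor in $R_r$ and none in $L_r$;
- to the *wall* $F$ if it has neighbors in both.

Nothing grows from the wall. Put $L=\bigcup_rL_r$ and $R=\bigcup_rR_r$; both induce connected subgraphs. The neighbors of $L_r$ lie in $L_{r-1}\cup L_r\cup L_{r+1}\cup R_r\cup F$. A wall vertex adjacent to $L_r$ has a neighbor in $R_s$ for some $s\le r$. Both facts also hold with $L$ and $R$ exchanged.

Let $\Delta_r$ be the sum of the degrees in $B$ over $L_r\cup R_r$. Let $C_r$ be the set of edges between $L_r$ and $R_r$, and let $W_r$ be the set of edges between $L_r\cup R_r$ and $F$. The *profile* of $uv$ is the sequence

$$
(\Delta_0,|C_0|,|W_0|,\Delta_1,|C_1|,|W_1|,\dots).
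$$

It does not depend on the orientation of $uv$.

Given $A$, choose $e_0=uv$ to be a cut edge with lexicographically largest profile. Let $H$ consist of all edges that meet $L\cup R$, so that its vertex set is $L\cup R\cup F$. Then $H$ has no cut vertex. This is clear for wall vertices. If $x\in L$, then $R\cup F$ is connected in $H$, and every component of $L-x$ has a neighbor in $R\cup F$ because $B-x$ is connected. The case $x\in R$ is symmetric.

Let $N_r^L$ be the set of edges from $L_r$ to $L_r\cup L_{r+1}\cup F$. Define $N_r^R$ symmetrically, and put $N_r=N_r^L\sqcup N_r^R$. The classes

$$
N_0,\ C_1,\ N_1,\ C_2,\ N_2,\ \dots
$$

partition $E(H)\setminus\{e_0\}$. Let $\mathbf n=(n_1,\dots,n_J)$ list their sizes in this order. Let $\mathbf m(\mathcal D)$ list the numbers of edges of a diagram $\mathcal D$ with labels in these classes.

Call a reflection *proper* if its sides are connected and it flips at least one edge.

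**Lemma A.2 (Cheap diagrams are reflections).** *Let $\mathcal D'$ be a diagram with ends $(u,u)$ on a cut edge $e'$, and let $\mathcal D''$ be a diagram with ends $(v,v)$ on a cut edge $e''$. If $\mathbf m(\mathcal D')+\mathbf m(\mathcal D'')\le2\mathbf n$ lexicographically, then a proper reflection of $B$ flips $e'$.*

The proof is in Appendix A.4. Suppose now that no cut edge is flipped by a proper reflection. Put $M=2|E(B)|+1$, and give every label in the $j$th class the weight $t_a=\eta^{M^{J-j}}$. For the count vectors that occur, lexicographic order agrees with the order of the total exponent of $\eta$.

Let $t_*=\prod_{a\ne e_0}t_a$. The inclusion of $H$ in $B$, with arbitrary types on the remaining vertices, is a diagram on $(u,v)$ with ends $(u,v)$. All terms of (13) are positive, so $Q(g_u,g_v)\gtrsim t_*$. On the other hand, Lemma A.2 and (13) give

$$Q(g_u,g_u)\,Q(g_v,g_v)\lesssim\eta\,t_*^2 .$$

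For small $\eta$, the restriction of $Q$ to the span of $g_u$ and $g_v$ has negative determinant. This contradicts positive semidefiniteness.

Hence every cut of $B$ contains an edge flipped by a proper reflection. The next lemma, proven in Appendix A.5, completes the proof.

**Lemma A.3 (From reflections to polytopes).** *If the edges flipped by proper reflections form a connected spanning subgraph of $B$, then $B$ is a Wythoff graph.* ∎

### A.4 Proof of Lemma A.2

We mark with one or two primes the objects grown from $e'$ or $e''$. Every assertion about $\mathcal D'$ and $L$ has a twin about $\mathcal D''$ and $R$, and we prove the two together. The induction hypothesis at stage $r$ is the following.

**(a)** For $s\le r$, each $x\in L_s$ is the type of exactly two odd vertices of $\mathcal D'$, namely $x^+\in L'_s$ and $x^-\in R'_s$. These vertices exhaust $L'_s\cup R'_s$.

**(b)** For $s<r$:

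- the profiles of $e_0$, $e'$ and $e''$ agree in layer $s$;
- the two diagrams together use labels from $C_s$ exactly $2|C_s|$ times, and labels from $N_s$ exactly $2|N_s|$ times;
- $\mathcal D'$ uses no label from $N_s^R$;
- a label $xy\in N_s^L$ with $x,y\in L$ appears in $\mathcal D'$ exactly on $x^+y^+$ and $x^-y^-$.

This holds for $r=0$. Assume it for $r$. As long as equality holds in all earlier entries, the next entry of the profile of $e'$ or $e''$ is at most that of $e_0$; we call this *maximality*. In the same way, the next combined label count is at most twice the size of its class; we call this the *budget*.

**Degrees.** Let $x\in L_r$. All edges of $B$ at $x$ belong to $H$, and each appears as a label at the odd vertices $x^\pm$. So $\deg x^\pm\ge\deg x$. With the twin statement, this gives $\Delta_r'+\Delta_r''\ge2\Delta_r$. Maximality forces equality throughout. Thus every edge at $x^\pm$ is labelled, and each edge of $H$ at $x$ appears there exactly once.

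**Crossing edges.** A label $a\in C_r$ has one endpoint $x\in L_r$ and one in $R_r$, so it appears in both diagrams. By the budget, or by definition if $r=0$, it appears exactly once in each. In $\mathcal D'$ it must then lie on the edge $x^+x^-$. Hence $|C'_r|\ge|C_r|$, and maximality gives equality. Consequently,

$$
\text{every edge between }L'_r\text{ and }R'_r\text{ has the form }x^+x^-\text{ and a label in }C_r.\tag{14}
$$

**The remaining labels.** Let $a=xy\in N_r^L$ with $x\in L_r$. By (14), the edges with label $a$ at $x^+$ and at $x^-$ are distinct. So $\mathcal D'$ uses each label of $N_r^L$ at least twice, and $\mathcal D''$ does the same for $N_r^R$. By the budget, these are the only uses of labels from $N_r$. In particular, $\mathcal D'$ uses no label from $N_r^R$.

Write the two edges with label $a$ as $x^+p$ and $x^-q$. There are two possibilities.

- If $p=q$, this vertex sees $a$ twice, so it is even. By (a), it lies in no $L'_s\cup R'_s$ with $s\le r$. It is adjacent to both $L'_r$ and $R'_r$, so it lies in $F'$.
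- If $p\ne q$, each sees $a$ once, so both are odd. Neither is $x^+$ or $x^-$, so by (a) both have type $y$.

We now consider the three possible locations of $y$.

*Case $y\in L_r$.* Both $y^+$ and $y^-$ see the label $a$, so $\{p,q\}=\{y^+,y^-\}$. By (14), $p=y^+$ and $q=y^-$.

*Case $y\in F$.* Some edge of $H$ at $y$ belongs to $N_s^R$ with $s\le r$, and $\mathcal D'$ does not use that label. So no odd vertex has type $y$, and $p=q\in F'$. This gives $|W'_r|\ge2|W_r\cap N_r^L|$, and its twin is $|W''_r|\ge2|W_r\cap N_r^R|$. The right sides sum to $2|W_r|$, so maximality forces equality throughout. Thus every edge of $W'_r$ has its label in $W_r$.

*Case $y\in L_{r+1}$.* By the previous case, $p,q\notin F'$. So $p\ne q$, and both are odd of type $y$. By (a), they lie in no $L'_s\cup R'_s$ with $s\le r$. Hence $p\in L'_{r+1}$ and $q\in R'_{r+1}$. Every odd vertex of type $y$ sees the label $a$, so there are no others. Put $y^+=p$ and $y^-=q$. This does not depend on the choice of $a$, and it covers every $y\in L_{r+1}$.

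We have now located the other end of every edge at $x^\pm$, using (b) for the labels in $N_{r-1}$. Only the edges of the last case reach $L'_{r+1}\cup R'_{r+1}$. So the vertices $y^\pm$ exhaust this set, and the induction is complete.

Finally, let $\theta$ exchange $x^+$ and $x^-$ for all $x\in L$, and fix all other vertices. The edges that meet $L'\cup R'$ are of three kinds: edges $x^+x^-$, pairs $x^+y^+$ and $x^-y^-$, and pairs $x^+p$ and $x^-p$ with $p\in F'$. Hence $\theta$ is a reflection with connected sides $L'$ and $R'$, and it flips $e'$. ∎

### A.5 Proof of Lemma A.3

Let $\mathcal R$ be the set of proper reflections, and let $\Gamma$ be the group they generate. The sides of $\theta\in\mathcal R$ are the two components left after deleting its fixed vertices and the edges $x\,\theta x$. So the automorphism determines its sides. The set $\mathcal R$ is closed under conjugation, and $\Gamma$ is transitive by hypothesis.

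**An eigenvector for each reflection.** Call a function $\phi$ on the vertices *$\theta$-odd* if $\theta\phi=-\phi$. Such a function is determined by its values on one side $L$. The adjacency operator acts on these values by the adjacency matrix of $L$, minus the diagonal matrix with entries $\mathbf 1_{\{x\sim\theta x\}}$. Since $L$ is connected, Perron–Frobenius shows that the largest eigenvalue $\lambda_\theta$ of this matrix is simple and has a positive eigenvector.

Extend this vector to a $\theta$-odd unit eigenvector $\phi_\theta$ of $B$. It is positive on one side, negative on the other, and zero on the fixed vertices. For $\theta,\theta'\in\mathcal R$, the vector $\phi_\theta-\theta'\phi_\theta$ is $\theta'$-odd and lies in the $\lambda_\theta$-eigenspace. Therefore

$$
\phi_\theta-\theta'\phi_\theta=0\ \text{ if }\lambda_{\theta'}<\lambda_\theta,\qquad\phi_\theta-\theta'\phi_\theta\in\mathbb R\phi_{\theta'}\ \text{ if }\lambda_{\theta'}=\lambda_\theta.\tag{15}
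$$

**Different eigenvalues do not interact.** Let $\mathcal R_\lambda=\{\theta:\lambda_\theta=\lambda\}$. We prove two statements by descending induction on $\lambda$.

(I) Every $\theta'\notin\mathcal R_\lambda$ fixes $\phi_\theta$ for all $\theta\in\mathcal R_\lambda$.

(II) Every $\theta\in\mathcal R_\lambda$ fixes $\phi_{\theta'}$ for all $\theta'\notin\mathcal R_\lambda$.

Statement (I) follows from (15) and from (II) for the larger eigenvalues. To deduce (II), let $B_\lambda$ be the spanning subgraph of the edges flipped by members of $\mathcal R_\lambda$. The group $\Gamma$ permutes its components.

First, the sign of $\phi_{\theta'}$ is constant on each component, for every $\theta'\notin\mathcal R_\lambda$. Indeed, let $\theta\in\mathcal R_\lambda$ flip $xy$. By (I), $\theta'$ preserves each side of $\theta$. So it maps $xy$ to an edge flipped by $\theta$, and it does not exchange $x$ and $y$. It follows that $\theta'$ fixes $x$ exactly when it fixes $y$, and that $x$ and $y$ are not on opposite sides of $\theta'$.

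Second, every $\theta\in\mathcal R_\lambda$ maps each component to itself. Some component meets both sides of $\theta$. By (I), this property is preserved by all reflections outside $\mathcal R_\lambda$. Compositions of these reflections carry any component to any other, because the flipped edges form a connected graph. So every component meets both sides of $\theta$. It then contains a vertex fixed by $\theta$ or an edge flipped by $\theta$, and is mapped to itself.

Hence $\theta$ preserves each side of $\theta'$. On each side it commutes with the matrix that defines $\phi_{\theta'}$, so it fixes the Perron vector. This proves (II).

**The polytope.** Let $U$ be the span of the $\phi_\theta$. By (15) and (I), each $\theta$ acts on $U$ as the orthogonal reflection with normal $\phi_\theta$. Let $\Phi(x)$ be the orthogonal projection onto $U$ of the indicator of $x$. Then $\Phi$ is equivariant and $\langle\Phi(x),\phi_\theta\rangle=\phi_\theta(x)$. So $\phi_\theta^\perp$ is a mirror for $\theta$.

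Apply Lemma A.1 to $\mathcal R$ and any generic $\xi$. Folds send flipped edges to flipped edges or to vertices, and $\Omega$ contains no flipped edge. By connectivity, the composition in the lemma is constant, so $|\Omega|=1$. This has two consequences.

- Every edge is collapsed at some stage. It is therefore a $\Gamma$-image of a flipped edge, and so is itself flipped.
- Any two distinct vertices lie on opposite sides of some $\theta\in\mathcal R$. In particular, $\Phi$ is injective.

Identify the vertices of $B$ with their images under $\Phi$. They form one orbit of a finite reflection group. They lie on a sphere, so they are the vertices of their convex hull. Let $B^\circ$ be the edge graph of this hull. As in Appendix A.1, every $\theta\in\mathcal R$ is a reflection of $B^\circ$. By the second consequence, every edge of $B^\circ$ is flipped by a member of $\mathcal R$.

**The two graphs agree.** Both $B$ and $B^\circ$ are connected, admit all of $\mathcal R$ as reflections with the same sides, and have only flipped edges. We claim that in any such graph, $x$ and $y$ are adjacent exactly when one and only one $\theta\in\mathcal R$ has them on opposite sides.

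If $xy$ is an edge, every such $\theta$ exchanges $x$ and $y$, and only one orthogonal reflection does so. Conversely, suppose that $\theta$ is the only reflection that separates $x$ and $y$. Apply Lemma A.1 to $\mathcal R\setminus\{\theta\}$, with $x,y\in\Omega$. The set $\Omega$ is the image of a connected graph under folds, so it induces a connected subgraph. Its edges can only be flipped by $\theta$, so they form a matching. Hence $\Omega$ is the single edge $xy$. This proves the claim, and $B=B^\circ$. ∎

### A.6 Proof of Corollary 3.4

Appendix A.1 proves the inequality for Wythoff graphs. Conversely, suppose that it holds for $G$. It is an equality at $\boldsymbol\alpha=(\alpha,\dots,\alpha)$. Differentiating in $\alpha_v$ at a fully supported $\alpha$ shows that all marginals of $\gamma_{(\alpha,\dots,\alpha)}$ equal their average.

For a fully supported $\mu$, the function

$$\psi\mapsto\int\psi\,d\mu-\frac\epsilon k\log Z_G[e^{\psi/\epsilon}\mu]$$

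is unchanged by adding constants, and tends to $-\infty$ as the oscillation of $\psi$ grows. At a maximizer the average marginal is $\mu$, so every marginal is $\mu$. Thus $\mathsf T_G(\mu)$ has a common potential at all vertices, and (9) applies. It gives (5) for fully supported marginals, with $\mathsf D_v=\mathsf T_G/k$.

The violation of (10) built in Appendix A.3 uses only finite spaces, entrywise positive and positive semidefinite kernels, and fully supported marginals. So every block of $G$ is a Wythoff graph, and in particular is regular.

Now take $\mathcal X=\{0,1\}$, $K(x,y)=1+txy$ and $\alpha$ uniform. Under $\gamma_{(\alpha,\dots,\alpha)}$ we have $\mathbb EX_v=\frac12+\frac t8\deg v+O(t^2)$. Hence $G$ is regular. If $G$ had several blocks, the cut vertex of an end block would have larger degree than the other vertices of that block. So $G$ is a single block. ∎

### A.7 Proof of Theorem 4.1

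Let $B$ be a block that is not vertex-transitive. It is 2-connected, and it has an edge $e_0=uv$ whose endpoints lie in different orbits of its automorphism group. Use the states, the measure $\mu$ and the functions $g_u,g_v$ of (12), with $H=B$. For any entrywise positive symmetric kernel on $\mathcal Y$, let $(Y_w)$ follow the optimal plan of $\mathsf T_B(\mu)$, and define

$$
P(g,h):=\sum_{q:\,uq\in E(B)}\mathbb E[g(Y_u)h(Y_q)].
$$

**The form $P$ is not symmetric.** Take the kernel (12). It equals $1$ between types $u$ and $v$, so (13) expands the terms of $P(g_u,g_v)$ and $P(g_v,g_u)$. The identity diagram gives $P(g_u,g_v)>0$.

Suppose there is a diagram on $(u,q)$ with ends $(v,u)$. Let $o_x$ be the number of its odd vertices of type $x$. The edges with label $xy$ form a graph whose vertices of odd degree are exactly the odd vertices of types $x$ and $y$. So $o_x+o_y$ is even. Since $o_v=1$, every $o_x$ is odd.

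There are as many types as vertices, so each type occurs exactly once, at an odd vertex. The label $xy$ must then join the vertices of types $x$ and $y$. Sending each type to its vertex is therefore an automorphism, and it maps $v$ to $u$. This is impossible, so $P(g_v,g_u)=0$.

The difference $P(g_u,g_v)-P(g_v,g_u)$ is thus a nonzero real-analytic function of the symmetric matrix $(\log K(y,y'))$. It is therefore nonzero at some positive definite matrix, which can be chosen arbitrarily small. Write that matrix as $\frac2\epsilon\langle z_y,z_{y'}\rangle$, with distinct points $z_y\in\mathbb R^{|\mathcal Y|}$ of norm at most $\frac12$. The costs $-2\langle z,z'\rangle$ and $\|z-z'\|^2$ have the same optimal plans. So, for the quadratic cost on these points, $P(g,h)>P(h,g)$ for a suitable ordering $(g,h)$ of $g_u/2$ and $g_v/2$.

**Asymmetry violates (10).** Place the state $(y,s)\in\mathcal Y\times\{\pm1\}$ at the point $(z_y,s\sqrt{\epsilon\tau/2})$. For small $\tau>0$, these points lie in the unit ball of $\mathbb R^d$ with $d=|\mathcal Y|+1$. Their quadratic cost is

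$$\|z_y-z_{y'}\|^2+\epsilon\tau(1-ss').$$

Take $A=\{u\}$ and $\nu_i=\nu_{h_i}$, where $h_i=g\cos(2\pi i/n)+h\sin(2\pi i/n)$. The computation that gave (11) now shows that the left side of (10) equals

$$
\epsilon\tau\sum_{i=1}^nP(h_i,h_i-h_{i+1})+o(\tau).
$$

As $n\to\infty$, the sum tends to $-\pi\,[P(g,h)-P(h,g)]<0$. Choose $n$ large and then $\tau$ small. Then (10) fails, so $G$ is not debiasable. ∎
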